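# Minimax Accuracy of a Scalar System Under Control-Derivative Dependent Disturbances: A Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a scalar integrator with uncertain gain, symmetric input saturation and noise-free measurement. Its disturbance is bounded by $G+cM$, where $M$ is the largest control rate used during the last $\tau$ time units, and the saturation level exceeds $G$. The question is the smallest ultimate tracking error that a causal controller can guarantee. A rate-limited proportional law guarantees an explicit error, equal to $4\bar\alpha cG$ when the gain is at most $\bar\alpha$ and the saturation level is at least $2G$. This error is optimal if and only if $\tau$ reaches an explicit threshold, equal to $3.676\ldots c$ in that case. Below the threshold, the optimum is determined within a factor of two. When the gain is constant and the slope of the disturbance also has a bound affine in $M$, the best guarantee valid for all $\tau$ is computed exactly, with a necessary and sufficient condition for it to vanish.

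## 1. Introduction

The control problem introduced by Alamir, Dobrowolski and Mohammed [1] has the following features:

1. The output integrates the mismatch between a saturated input and a disturbance, so that a small error calls for a fast input.
2. A fast input excites unmodelled dynamics, and thereby enlarges the disturbance.
3. This excitation outlasts its cause by a time $\tau$.

In [1], sufficient tuning conditions and an error bound are derived for a saturated PI law. The present paper asks which part of the error belongs to the plant, in the sense that no controller can remove it, and how this part depends on $\tau$.

Two answers are given, both for symmetric saturation and noise-free measurement. Under an amplitude bound on the disturbance, the optimal error is constant and explicit for $\tau\ge\tau_*$ and strictly smaller for $\tau<\tau_*$, and $\tau_*$ is found in closed form. Under an additional slope bound and for a constant gain, the best $\tau$-independent guarantee is found. The lower bounds hold even for controllers that observe the disturbance, while the upper bounds use output feedback only.

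The closest optimality results concern disturbance bounds that are fixed in advance. The trade-off between input rate and output excursion is the subject of averaging level control [2] and of its treatment by differential games [3, 4]. For a double integrator tracking a target of bounded velocity, an invariant set bounded by two parabolas is given in [5]. Parabolic barriers, and switching on the larger of two one-sided value functions, are borrowed from this literature. Exact regulation by a Lipschitz input that is fast enough relative to the disturbance is classical in sliding mode control [6]. Limits over all causal controllers were obtained recently for sampled sliding mode control [7] and for scalar adaptive control [8].

In none of these works does the admissible disturbance grow with the recent control rate. Here a controller may move fast briefly and then wait for the excitation to expire, so the problem does not reduce to choosing a rate limit. To our knowledge, no lower bound over all controllers was available in this setting.

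Section 2 states the problem and Section 3 the assumptions. Sections 4 and 5 treat the amplitude bound and the slope bound. Section 6 revisits the example of [1], and Section 7 concludes.

In what follows, $\|x\|_I$ is the essential supremum of $|x|$ on $I$, $x_+:=\max\{x,0\}$, and $S_A$ is the projection onto $[-A,A]$. The map $\mathrm{Sign}$ is set-valued, with $\mathrm{Sign}(0)=[-1,1]$. Relations involving derivatives or disturbances hold almost everywhere.

## 2. Problem Statement

With the set-point taken as the origin, the system is
$$\dot y(t)=\alpha(t)\,[u(t)-h(t)],\qquad |u(t)|\le U. \tag{1}$$
The recent control activity is
$$M(t):=\|\dot u\|_{[t-\tau,t]},$$
where $\tau>0$ and $\dot u=0$ at negative times.

A *controller* assigns a locally Lipschitz input with values in $[-U,U]$ to each $y(0)$, each measurable gain $\alpha$ and each locally bounded measurable $h$. The input on $[0,t]$ may depend only on $y(0)$ and on the restrictions of $\alpha$ and $h$ to $[0,t]$. This includes every well-posed output feedback, static or dynamic, that produces such inputs. The *error* of a controller is the supremum of $\limsup_{t\to\infty}|y(t)|$ over all initial outputs and all $(\alpha,h)$ that are admissible in closed loop.

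> **Problem.** Find the infimum of the error over all controllers, and find output feedback laws that attain or approach it.

### 2.1 Relevance of the formulation

In [1], the disturbance is $h=g-\ell$. The load $g$ ranges over an interval of length $\Delta_g$ and satisfies $|\dot g|\le\delta_g$. The internal term satisfies $|\ell|\le c_0+c_1M$ and $|\dot\ell|\le d_0+d_1M$. It stands for pressure waves in a penstock or for power oscillations in a micro grid.

Suppose that the upper and lower authority margins are equal. After centering, these plants satisfy the disturbance bounds below with
$$G=\Delta_g/2+c_0,\qquad c=c_1,\qquad D=\delta_g+d_0,\qquad d=d_1 .$$
The tuning conditions and the error bound of [1] involve the plant only through $U,G,c,D,d$ and the bounds on $\alpha$. The lower bounds proved here concern the whole class described by these data. A particular plant, or separate knowledge of $g$ and $\ell$, may allow a smaller error.

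## 3. Working Assumptions

The first assumption is the counterpart of the authority condition in [1].

**Assumption 3.1 (Authority).** The constants $G$ and $c$ are positive, and $\varrho:=U-G>0$.

**Assumption 3.2 (Amplitude).** The gain satisfies $0<\underline\alpha\le\alpha(t)\le\bar\alpha$, and
$$|h(t)|\le G+cM(t). \tag{2}$$

The last assumption is used only where indicated.

**Assumption 3.3 (Slope).** The gain $\alpha$ is an unknown constant. The disturbance is locally Lipschitz and, for given $D,d>0$,
$$|\dot h(t)|\le D+dM(t). \tag{3}$$

Let $E_{\rm a}(\tau)$ be the infimum of the error under Assumptions 3.1–3.2, and $E_{\rm s}(\tau)$ the infimum under all three. Both are nondecreasing in $\tau$. Dividing $y$ by $\bar\alpha$ reduces everything to $\bar\alpha=1$, and **all proofs use this normalization**.

## 4. Optimal Error and Critical Memory Under the Amplitude Bound

Define
$$v_*:=\frac{\min\{G,\varrho\}}{c},\qquad H_*:=G+cv_*,\qquad T_*:=\frac{2H_*}{v_*},\qquad E_*:=\bar\alpha\frac{H_*^2}{v_*}. \tag{4}$$
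Note that $H_*\le U$ and $T_*\ge4c$. Consider first the rate-limited proportional law
$$\dot u\in-v\,\mathrm{Sign}\big(u-S_A(-\lambda y)\big),\qquad u(0)=0. \tag{5}$$

**Lemma 4.1 (Upper bound).** Let $v>0$, $H=G+cv$, $G<A\le\min\{H,U\}$ and $\lambda=v/(\bar\alpha H)$. Under Assumptions 3.1–3.2, the error of (5) is at most
$$\bar\alpha\Big[\frac{AH}{v}+(H-A)\tau\Big]. \tag{6}$$

*Proof.* Solutions exist in the sense of Filippov. Since $\mathrm{Sign}$ is monotone, two solutions with the same data satisfy $\|u_1-u_2\|_{[0,t]}\le\lambda\|y_1-y_2\|_{[0,t]}$. Gronwall's lemma then gives uniqueness. Moreover, $|u|\le A$ and $|\dot u|\le v$, so $|h|\le H$.

Put $z=y+Hu/v$. When $z\le0$, one has $y\le AH/v$.

On an interval where $z>0$, the input decreases at speed $v$ until it reaches $-A$, and then stays there. During the descent and the next $\tau$ time units, $\dot y\le u+H$. Afterwards $M=0$ and $\dot y\le-\underline\alpha(A-G)<0$. Every such interval is therefore bounded. If it starts at a point where $z=0$ and $u=u_0$, then throughout it
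$$y\le-\frac{Hu_0}{v}+\frac{(u_0+H)^2-(H-A)^2}{2v}+(H-A)\tau\le\frac{AH}{v}+(H-A)\tau ,$$
because $u_0^2\le A^2$. Hence $y$ is eventually bounded above by (6). The same holds for $-y$ by symmetry. $\square$

To prove lower bounds, fix a controller and an initial output, and take $\alpha\equiv\bar\alpha$. A *history* is a disturbance on a finite interval $[0,t]$ that is admissible in closed loop. Under Assumption 3.3, a history is also required to start and end at $h=0$. In both settings, a history can be extended by zero.

**Lemma 4.2 (Removing the transient).** If a controller has error less than $E$, then one may assume, after a change of time origin, that $|y|\le E$ along every history.

*Proof.* Suppose that every history has an extension on whose added part $|y|>E$ at some time. Choose such extensions successively, inserting a unit interval with $h=0$ after each. The result is an admissible disturbance with $\limsup|y|\ge E$, a contradiction.

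Some history therefore has $|y|\le E$ on the added part of all its extensions. Take its end as the new time origin. Forgetting the earlier motion of $u$ only decreases $M$, so every history of the restarted problem is such an extension. $\square$

The threshold comes from comparing two weights. For $T>c$, let
$$\psi(t):=\min\{2,\ e^{(t-T)_+/T}\},\qquad \Psi(t):=\int_0^t\psi,\qquad K(s):=Ts-\frac{s^2}{2},$$
and define
$$\theta_0(s):=\Psi^{-1}\big(K(s)/c\big),\qquad \vartheta(T):=\max_{0\le s\le T}\,[\theta_0(s)-s]. \tag{7}$$
The weight $\psi$ reaches $2$ at $t_1:=T(1+\ln2)$, and $\Psi(t_1)=2T$.

**Lemma 4.3 (Comparison of weights).** With $\omega:=\sqrt2-1$,
$$\vartheta(T)=\begin{cases}(T-c)^2/(2c), & c<T\le c/\omega,\\ \omega T+T\ln(\omega T/c), & c/\omega\le T\le 2c/\omega,\\ T^2/(4c)-(1-\ln2)T+c, & T\ge 2c/\omega.\end{cases} \tag{8}$$
This function is continuous and strictly increasing, and $\vartheta(T)\le(T-c)^2/(2c)$.

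Moreover, let $0<\delta<\tau-\vartheta(T)$ and put
$$M^\delta(t):=\|\dot u\|_{[t-\tau,t-\delta]},\qquad t_2:=\Psi^{-1}\big(\max\{2T,\,T^2/(2c)\}\big)+\delta .$$
Then every locally Lipschitz $u$ satisfies
$$\int_0^T(T-s)\,|\dot u(s)|\,ds\le c\int_0^{t_2}\psi(t)M^\delta(t)\,dt. \tag{9}$$

*Proof.* The derivative $\theta_0'(s)=(T-s)/(c\psi(\theta_0(s)))$ decreases from $T/c>1$ to $0$. The maximum in (7) is thus attained at the unique $s\in(0,T)$ for which $\sigma:=T-s$ equals $c\psi(\theta_0(s))$. Since $K(s)=(T^2-\sigma^2)/2$, there are three cases:

- If $\psi(\theta_0)=1$, then $\sigma=c$ and $\theta_0=(T^2-c^2)/(2c)$.
- If $1<\psi(\theta_0)<2$, then $\Psi(\theta_0)=T\sigma/c$. Hence $\sigma=\omega T$ and $\theta_0=T+T\ln(\sigma/c)$.
- If $\psi(\theta_0)=2$, then $\sigma=2c$ and $\theta_0=T\ln2+T^2/(4c)-c$.

These cases give the three lines of (8), from which continuity and monotonicity follow. The upper bound on $\vartheta$ follows from $\Psi^{-1}(x)\le x$.

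For (9), let $\theta(s):=\max\{s,\theta_0(s)\}$. This function is Lipschitz and increasing, and it satisfies
$$T-s\le c\,\psi(\theta(s))\,\theta'(s).$$
Indeed, equality holds where $\theta=\theta_0$. Elsewhere $K(s)<cs$, so that $T-s\le K(s)/s<c$.

Since $s\le\theta(s)\le s+\vartheta(T)$, the point $s$ belongs to the window that defines $M^\delta(\theta(s)+\delta)$. Thus $|\dot u(s)|\le M^\delta(\theta(s)+\delta)$ at every Lebesgue point of $|\dot u|$. As $\psi$ is nondecreasing, the left side of (9) is at most
$$c\int_0^T(\psi M^\delta)(\theta(s)+\delta)\,\theta'(s)\,ds .$$
A change of variable and the inequality $\theta(T)+\delta\le t_2$ complete the proof. $\square$

**Lemma 4.4 (Lower bound).** If $T>c$ and $\vartheta(T)\le\tau$, then
$$E_{\rm a}(\tau)\ge\bar\alpha\Lambda(T),\qquad \Lambda(T):=GT-\varrho T\Big(\frac{T}{4c}-1\Big)_+ . \tag{10}$$

*Proof.* By continuity, it suffices to treat $\vartheta(T)<\tau$. Take $\delta$ as in Lemma 4.3 and a controller with error less than $E$. By Lemma 4.2, $|y|\le E$ along every history.

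Let $Z$ be the supremum of $|y+Tu|$ over all histories. It is finite. Choose a history that ends with $|y+Tu|\ge Z-\delta$, and call its final time $0$. By symmetry, suppose that $y(0)+Tu(0)\ge Z-\delta$.

Continue this history with
$$h=-B,\qquad B:=G+cM^\delta .$$
The continuation is well defined by successive steps of length $\delta$, and it satisfies (2). Let $I$ be the left side of (9). Since $\dot y=u+B$ and $\int_0^Tu\ge Tu(0)-I$,
$$y(T)+Z\ge2Z-\delta-I+\int_0^TB. \tag{11}$$

On $[T,t_1]$, one has $\dot\psi=\psi/T$, and the definition of $Z$ gives $y+Tu\ge-Z$. Therefore
$$\frac{d}{dt}\big[\psi\,(y+Z)\big]=\psi\Big[\frac{y+Z}{T}+u+B\Big]\ge\psi B .$$
Integrate this inequality and use (11). Because $\psi(t_1)=2$, the unknown constant $Z$ cancels:
$$2y(t_1)\ge-\delta-I+\int_0^{t_1}\psi B .$$

On $[t_1,t_2]$, the saturation gives $2\dot y\ge\psi(B-U)$. Using (9), one obtains
$$2E\ge2y(t_2)\ge-\delta+G\Psi(t_2)-U\big(\Psi(t_2)-2T\big)=2\Lambda(T)-(1+2\varrho)\delta .$$
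Letting $\delta\to0$ proves the claim. $\square$

Put $\tau_*:=\vartheta(T_*)$. The next lemma shows that no smaller threshold is possible. Its controller moves slightly faster during part of each swing. It then approaches the end of its range gradually, while the extra excitation expires.

**Lemma 4.5 (Improvement below the threshold).** If $\tau<\tau_*$, then there is an output feedback whose error under Assumptions 3.1–3.2 is less than $E_*$.

*Proof.* Write $v,H,T$ for $v_*,H_*,T_*$, and let $s$ be the maximizer in (7). Since $T>c/\omega$, one has $s+\tau_*=\theta_0(s)>T$. By monotonicity in $\tau$, one may take $\tau$ so close to $\tau_*$ that $r_1:=s+\tau-T>0$.

Since $c\Psi(s+\tau)<K(s)$, there is $s_0\in(0,s)$ such that
$$\gamma:=K(s)-K(s_0)-c\Psi(s+\tau)>0. \tag{12}$$
Define
$$r_0:=(r_1-T\ln2)_+,\qquad m(r):=c\big(e^{(r-r_0)_+/T}-1\big),$$
$$\Pi(r):=\int_0^r(c+m)=c\min\{r,r_0\}+Tm(r).$$
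Treating the cases $r_0=0$ and $r_0>0$ separately gives
$$cr_0+cT+\Pi(r_1)=2cr_0+cTe^{(r_1-r_0)/T}=c\Psi(s+\tau). \tag{13}$$

**Step 1: two motions.** Let $\epsilon>0$ be small. The controller state is $(u,r)$, where $r\in[0,\tau]$ is a timer and
$$|u|\le H-\epsilon m(r). \tag{14}$$
The initial state is $(0,0)$. The *descent* is the following motion.

- While $u\in(H-vs,\,H-vs_0]$, the input decreases at speed $v+\epsilon$, and the timer is set to $\tau$ and held there. Call this phase the *sprint*.
- Otherwise, the timer runs down at unit speed until it reaches $0$. The input decreases at speed $v$ until it meets the floor $-H+\epsilon m(r)$, and then follows this floor.

The *ascent* is the mirror image under $u\mapsto-u$.

For small $\epsilon$, the floor moves at speed less than $v$, and both sprint zones lie inside $|u|<H-\epsilon m(\tau)$. Both motions therefore preserve (14). Along any succession of them,
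$$|h|\le H+c\epsilon\,\mathbf 1_{\{r>0\}} .$$

Define, along the descent that starts from $(u,r)$,
$$P(u,r):=\int_0^\infty\big(u(t)+H+c\epsilon\,\mathbf 1_{\{r(t)>0\}}\big)\,dt,\qquad N(u,r):=P(-u,r).$$
The integrand is nonnegative, vanishes after a bounded time, and bounds $\dot y$ from above. Consequently, $a:=y+P$ does not increase during a descent. Likewise, $b:=-y+N$ does not increase during an ascent. Also, $|y|\le\max\{a,b\}$.

**Step 2: estimates of $P$.** A descent from $u$ stays within $O(\epsilon)$ of $\max\{u-vt,-H\}$. Hence there is $C_0$, independent of $\epsilon$ and of the state, such that
$$\Big|P(u,r)-\frac{(u+H)^2}{2v}\Big|\le C_0\epsilon. \tag{15}$$
Fix $R:=2v(3C_0+\gamma)/H$. Uniformly for $\epsilon m(r)\le q\le(R+1)\epsilon$,
$$P(-H+q,r)=\epsilon\Pi(r)+O(\epsilon^2), \tag{16}$$
$$\begin{aligned}P(H-q,r)={}&2E_*-Tq+\epsilon\big[K(s_0)-K(s)+c\min\{r,s_0\}\\&+c(T-s_0)+\Pi(r_1)\big]+O(\epsilon^2).\end{aligned} \tag{17}$$

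For (16), the floor is reached in time $O(\epsilon)$. The integrand then equals $\epsilon(m(r)+c)$ until the timer expires.

For (17), up to errors $O(\epsilon)$, the sprint occupies $[s_0,s]$ and the floor is met at time $T$ with timer value $r_1$. Until then,
$$u(t)+H=v(T-t)-q-\epsilon\,(\min\{t,s\}-s_0)_++O(\epsilon^2).$$
The integral of this expression over $[0,T]$ is $2E_*-Tq-\epsilon[K(s)-K(s_0)]+O(\epsilon^2)$. During this period, the timer is positive for a total time $\min\{r,s_0\}+T-s_0+O(\epsilon)$. The rest of the descent contributes $\epsilon\Pi(r_1)+O(\epsilon^2)$. This proves (17).

Now add (16) and (17). By (14), $\epsilon\Pi(r)-Tq\le\epsilon cr_0$. Together with (12) and (13), this gives
$$P+N\le2E_*-\gamma\epsilon+O(\epsilon^2)\qquad\text{when } H-|u|\le R\epsilon. \tag{18}$$

**Step 3: the feedback.** Sample $y$ with period $\epsilon^2$. During each period, run the descent if $a\ge b$ at its beginning, and the ascent otherwise. The larger of $a$ and $b$ then does not increase during the period.

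The smaller one starts at most at $(P+N)/2$. We claim that it stays below $E':=E_*-\gamma\epsilon/4$ throughout the period. Let $q=H-|u|$ at the sampling time.

- If $q\ge R\epsilon$, then (15) gives
$$\frac{P+N}{2}\le E_*-\frac{Hq}{2v}+C_0\epsilon\le E_*-(2C_0+\gamma)\epsilon .$$
By (15) again, $a$ and $b$ change by at most $2C_0\epsilon+O(\epsilon^2)$ during the period.
- If $q<R\epsilon$, no sprint occurs during the period, so $y$, $u$ and $r$ change by $O(\epsilon^2)$. By (16) and (17), so do $a$ and $b$. The claim then follows from (18).

Thus, once $\max\{a,b\}\le E'$ at a sampling time, this inequality holds forever. If it never holds, the same one of $a,b$ is always the larger, say $a$, and the descent runs forever. Eventually $u=-H$, $P=0$ and $M=0$, so that $\dot a=\dot y\le-\underline\alpha cv$. This contradicts $a>E'$. The error is therefore at most $E'<E_*$. $\square$

The main result follows from these lemmas.

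**Proposition 4.1 (Main result).** **If** Assumptions 3.1–3.2 describe the uncertainty, **then** the following statements hold.

1. For every $\tau$, the law (5) with $v=v_*$, $A=H_*$ and $\lambda=v_*/(\bar\alpha H_*)$ has error at most
$$E_*=\begin{cases}4\bar\alpha cG,&U\ge2G,\\ \bar\alpha cU^2/(U-G),&G<U\le2G.\end{cases}$$
2. One has $E_{\rm a}(\tau)=E_*$ **if and only if** $\tau\ge\tau_*=\vartheta(T_*)$, where $T_*$ and $\vartheta$ are given by (4) and (8). In particular, for $U\ge2G$,
$$\tau_*=4c\Big[\sqrt2-1+\ln\big(4\sqrt2-4\big)\Big]=3.676\ldots c .$$
3. For every $\tau$,
$$\tfrac12\hat E(\tau)\le E_{\rm a}(\tau)\le\hat E(\tau):=\min\big\{E_*,\ \bar\alpha G(c+2\sqrt{c\tau})\big\},$$
and the upper bound is approached by laws of the form (5).
4. For $\tau\le9c/2$, one has $E_{\rm a}(\tau)\ge\bar\alpha G(c+\sqrt{2c\tau})$. Hence $E_{\rm a}(\tau)-\bar\alpha cG$ is exactly of order $\sqrt\tau$ as $\tau\to0$.

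*Proof.* Item 1 is Lemma 4.1 with $A=H$. Substitution gives $\bar\alpha\Lambda(T_*)=E_*$, so item 2 follows from item 1 and Lemmas 4.4 and 4.5.

The upper bound in item 3 follows from item 1 and from (6) with $v=G/\sqrt{c\tau}$ and $A\downarrow G$.

Put $T_0:=c+\sqrt{2c\tau}$. By Lemma 4.3, $\vartheta(T_0)\le\tau$, so $E_{\rm a}(\tau)\ge\Lambda(T_0)$. This proves item 4, since $\Lambda(T_0)=GT_0$ for $T_0\le4c$.

For the lower bound in item 3, note that $\hat E\le\sqrt2\,GT_0$. This settles the case $T_0\le4c$, and item 2 settles the case $T_0\ge T_*$. In the remaining case, $U<2G$ and, with $x=T_0/T_*<1$,
$$\Lambda(T_0)=UT_0(1-x/2)=E_*(2x-x^2).$$
This is at least $\frac34GT_0$ if $x\le\frac12$, and at least $\frac34E_*$ otherwise. In both cases it exceeds $\hat E/2$. $\square$

## 5. Optimal Memory-Independent Error Under the Slope Bound

The error bound of [1] also uses (3), and it does not depend on $\tau$. This section finds the smallest bound of that kind. Define
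$$H(v):=G+cv,\qquad L(v):=D+dv,$$
$$E_\infty:=\bar\alpha\min_{0<v\le\varrho/c}H(v)^2\Big(\frac1v-\frac1{L(v)}\Big)_+ . \tag{19}$$

**Lemma 5.1 (Upper bound).** For every $E>E_\infty$, there is a sampled output feedback, independent of $\tau$, whose error under Assumptions 3.1–3.3 is at most $E$.

*Proof.* By continuity, one can choose $0<v<\varrho/c$, $H\in(H(v),U]$ and $L>\max\{v,L(v)\}$ such that
$$E_0:=H^2(1/v-1/L)<E .$$
The feedback will keep $|u|\le H$ and $|\dot u|\le v$.

Write $\dot y=u-w$, where $w:=(1-\alpha)u+\alpha h$. Since $\alpha\in[\underline\alpha,1]$ is constant, there is $\sigma>0$ such that $|w|\le H-\sigma$ and $|\dot w|\le(1-\sigma)L$. Define
$$P:=\frac{(H+u)^2}{2v}-\frac{(H+w)^2}{2L},\qquad N:=\frac{(H-u)^2}{2v}-\frac{(H-w)^2}{2L},$$
and put $a:=y+P_+$ and $b:=-y+N_+$. Two facts are needed.

*(i) There is $\kappa>0$ such that $\dot a\le-\kappa$ whenever $P\le0$ or $\dot u=-v$. Symmetrically, $\dot b\le-\kappa$ whenever $N\le0$ or $\dot u=v$.*

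Indeed, if $P\le0$, then $H+u\le\sqrt{v/L}\,(H+w)$, so $\dot a=u-w\le-(1-\sqrt{v/L})\sigma$. If $P>0$ and $\dot u=-v$, then $\dot a=-(H+w)(1+\dot w/L)\le-\sigma^2$.

*(ii) If $P\ge0$ and $N\ge0$, then $P+N\le2E_0$.*

Indeed, multiplying the two inequalities $(H\pm u)/\sqrt v\ge(H\pm w)/\sqrt L$ gives $(H^2-u^2)/v\ge(H^2-w^2)/L$. This is the assertion.

Take $u=0$ during the first sampling period, of length $\Delta$. At each later sampling time $t$, estimate $w$ by $u(t)-[y(t)-y(t-\Delta)]/\Delta$. The estimation error is $O(\Delta)$. During the next period, move $u$ at speed $v$, downwards if the resulting estimates satisfy $a\ge b$ and upwards otherwise, stopping at $\pm H$.

Fix $\eta>0$. The function $a-b$ is uniformly Lipschitz in time. Also, $u=-H$ implies $P\le0$, and $u=H$ implies $N\le0$. For small $\Delta$, fact (i) therefore gives, after the first period,
$$a-b\ge\eta\ \Rightarrow\ \dot a\le-\kappa,\qquad b-a\ge\eta\ \Rightarrow\ \dot b\le-\kappa. \tag{20}$$

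Now let
$$\chi:=S_1\Big(\frac{N_+-P_+}{2E_0}\Big),\qquad V:=\max\{a+\eta\chi,\ b-\eta\chi\}.$$
The derivative $\dot\chi$ is bounded independently of $\eta$ and $\Delta$. Choose $\eta$ so small that $\eta|\dot\chi|\le\kappa/2$ and $E_0+3\eta\le E$.

Suppose that $V>E_0+2\eta$ and, by symmetry, that $V=a+\eta\chi$. There are three possibilities.

- If $P\le0$, then $\dot a\le-\kappa$ by (i).
- If $a+b\le2E_0$, then $a>E_0+\eta$ and $b<E_0-\eta$, so (20) applies.
- If $P>0$ and $a+b=P_++N_+>2E_0$, then (ii) forces $N<0$. Hence $P>2E_0$ and $\chi=-1$. The equality $V=a-\eta$ then gives $a-b\ge2\eta$, so (20) applies.

Thus $\dot V\le-\kappa/2$ whenever $V>E_0+2\eta$. It follows that, eventually, $|y|\le V+\eta\le E_0+3\eta\le E$. $\square$

**Lemma 5.2 (Lower bound).** One has $\sup_\tau E_{\rm s}(\tau)\ge E_\infty$.

*Proof.* Let $E>\sup_\tau E_{\rm s}(\tau)$. For each $\tau$, choose a controller with error less than $E$ and apply Lemma 4.2. Let $\bar v\in[0,\infty]$ be the supremum of its input speed over all histories.

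**Step 1: storing an excitation.** Take $0\le v_0<\bar v$ and a history along which the speed exceeds $v_0$. Let
$$t':=\inf\{t:\|\dot u\|_{[0,t]}>v_0\},\qquad t'':=t'+\tau/2,$$
extending the history by zero if necessary. Then
$$v':=\|\dot u\|_{[0,t'']}=\|\dot u\|_{[t',t'']}\in(v_0,\bar v].$$
Write $H'=H(v')$ and $L'=L(v')$. One has $|h(t'')|\le H'$. Whatever happens after $t''$, one also has $M\ge v'$ on $[t'',t''+\tau/2]$.

Consequently, every continuation from $t''$ that satisfies $|h|\le H'$ and $|\dot h|\le L'$, and returns to zero within time $\tau/2$, is a history. If $\bar v=0$, the same holds with $t''=0$ and $v'=0$. A ramp of slope $L'$ within $[-H',H']$ lasts at most $\mu:=2\max\{G/D,c/d\}$.

**Step 2: bounding $\bar v$.** For $\tau>4\mu$, ramp to $H'$, hold this value for a time $\tau/2-2\mu$, and return to zero. Since $|y|\le E$,
$$(H'-U)(\tau/2-2\mu)\le2E .$$
Hence $\bar v$ is finite and $\limsup_{\tau\to\infty}\bar v\le\varrho/c$. Choose a sequence $\tau\to\infty$, and corresponding values $v'$, such that $\bar v$ and $v'$ tend to the same limit $v\in[0,\varrho/c]$.

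**Step 3: forcing a swing.** Fix $\eta,T>0$. Ramp to $H'$ and hold this value until $u\ge H'-\eta$. This takes at most $2E/\eta$, because $\dot y<-\eta$ in the meantime. Then ramp to $-H'$, hold this value for a time $T$, and return to zero. For large $\tau$, the whole manoeuvre lasts less than $\tau/2$.

Measure time from the start of the downward ramp. Then $u(t)\ge H'-\eta-\bar vt$ and $\int_0^T(h+H')\le2H'^2/L'$. Therefore
$$2E\ge y(T)-y(0)\ge(2H'-\eta)T-\frac{\bar vT^2}{2}-\frac{2H'^2}{L'} .$$
Passing to the limit along the sequence, and then letting $\eta\to0$, gives
$$2E\ge2H(v)T-\frac{vT^2}{2}-\frac{2H(v)^2}{L(v)}\qquad\text{for all }T>0 .$$
This excludes $v=0$. The choice $T=2H(v)/v$, together with $E>0$, gives $E\ge E_\infty$. $\square$

**Proposition 5.1.** **If** Assumptions 3.1–3.3 describe the uncertainty, **then**
$$\sup_{\tau>0}E_{\rm s}(\tau)=\lim_{\tau\to\infty}E_{\rm s}(\tau)=E_\infty ,$$
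and this value is approached by output feedback laws that do not depend on $\tau$. In particular, arbitrarily small errors can be guaranteed for every $\tau$ if and only if
$$cD\le(1-d)(U-G). \tag{21}$$

*Proof.* The equalities follow from Lemmas 5.1 and 5.2 and from monotonicity in $\tau$. The minimum in (19) is attained, since the expression tends to infinity as $v\to0$. It vanishes exactly when $v\ge D+dv$ for some $v\in(0,\varrho/c]$, which is (21). $\square$

## 6. Illustrative Example

Take the constants reported for the example of [1]. After centering, they are
$$U=2,\quad G=0.55,\quad c=0.07,\quad D=0.25,\quad d=0.42,\quad \bar\alpha=0.3,\quad \tau=10 .$$
For the gains $(17,\,0.0102)$ selected there, the error formula of [1] evaluates to about $50.6$. The reference level drawn in its simulation figures is $0.192$.

Here $U\ge2G$ and $\tau_*\approx0.257<\tau$. By Proposition 4.1, the law (5) with
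$$v\approx7.86,\qquad A=1.1,\qquad\lambda\approx23.8$$
guarantees an error of at most $0.0462$. This guarantee allows a time-varying gain and uses no bound on $\dot h$. With only this information, no controller can do better.

If the gain is constant and the slope bound is used, condition (21) reads $0.0175\le0.841$. Every positive error tolerance can then be met. If $d$ were equal to $1$, condition (21) would fail, and (19) would give $E_\infty\approx6.9\times10^{-4}$.

## 7. Conclusion and Future Work

For a scalar system with symmetric saturation and the amplitude bound (2), a rate-limited proportional law is optimal among all causal controllers once the excitation lasts at least $\tau_*$. For every shorter duration, the corresponding error bound can be improved. With the slope bound (3) and a constant gain, the best memory-independent guarantee is (19).

Two values are not determined here. The first is $E_{\rm a}(\tau)$ for $\tau<\tau_*$, which is known within a factor of two. The second is $E_{\rm s}(\tau)$ at a given finite $\tau$ when (21) fails. Unequal authority margins and measurement noise also remain to be studied.
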